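# Transductive Rademacher Complexity and Bagging

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which families of data-dependent hypothesis sets have small transductive Rademacher complexity. Weighted bagging, in which base functions computed from small subsamples are mixed with arbitrary data-dependent weights, produces such families. Our main result is that there are no others. Every family of complexity $\epsilon$ is contained, up to an $L_1$ error of order $\epsilon$, in a bagging family whose complexity is $O(\epsilon)$ by a union bound. All constants are universal. This extends the Bernoulli theorem to data-dependent hypothesis sets. The proof rests on a version of Bourgain's sharp threshold theorem for approximate equality in Hilbert space.

## 1 Introduction

A hypothesis set chosen from the training sample can be analyzed with a ghost sample. One adds $n$ fresh points to the $m$ training points and takes the union of the hypothesis sets produced by all subsamples of size $m$. Gat (2001) and Cannon et al. (2002) bounded the generalization gap by the shattering coefficient of this union. Foster, Greenberg, Kale, Luo, Mohri and Sridharan (2019, Theorem 1) bounded it by the *transductive Rademacher complexity* of the union.

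The union involves exponentially many sets, and little is known about when it is small. Foster et al. bound the Rademacher complexity of such a union for bagging and for $\ell_1$-bounded combinations of sample points. In both cases the hypotheses lie in the convex hull of a short list of functions, each computed from a few sample points.

The definition itself does not mention small subsamples, and the hypothesis set may depend on all $m$ points in an arbitrary way. We therefore ask: *can the transductive Rademacher complexity be small for any other reason?* For $n=m$, we show that it cannot.

### 1.1 Contributions of this paper

**1. A characterization up to universal constants.** Bagging families have small transductive Rademacher complexity (Theorem 1). Conversely, every family of small complexity is approximated by a bagging family with the same parameter, up to a constant factor (Theorem 2). No stability or other regularity is assumed.

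**2. A sharp threshold theorem for approximate equality.** Suppose a Hilbert-valued statistic moves by at most $r$, with probability $e^{-K}$, when half of the sample is redrawn. Then fixing $O(K)$ points confines it to a ball of radius $5r$ with probability $e^{-O(K)}$ (Theorem 3). Neither the dimension nor the sample size enters.

**3. Compression of data-dependent hypothesis sets.** If the complexity is $\sqrt{d/m}$, then every hypothesis can be reconstructed to accuracy $O(\sqrt{d/k})$ from $O(k)$ training points and $O(k)$ bits, for $d\le k\le m$ (Section 5.1).

**4. The scope of the characterization.** It fails when $n=o(m)$, even for a uniformly stable algorithm (Section 5.3). The base functions must also be allowed to depend on the distribution (Section 5.4).

### 1.2 Related work on the structure of hypothesis sets

For a fixed set, the corresponding question is answered by the majorizing measure theorem of Talagrand (1987) and the Bernoulli theorem of Bednorz and Latała (2014), whose Corollary 1.2 gives a convex hull formulation. Bednorz and Martynek (2022) obtained the analogue for empirical processes; see also Talagrand (2021). We use the Bernoulli theorem, along with Talagrand's truncated distances and truncated chains. Applied to a double sample, that theorem gives a decomposition depending on all $2m$ points. Our task is to remove almost all of this dependence.

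Sample compression is due to Littlestone and Warmuth (1986). Moran and Yehudayoff (2016) and David, Moran and Yehudayoff (2016) showed that learnable classes admit compression schemes. Their schemes use boosting to build a new predictor that fits the sample. Here we must reproduce every member of a given data-dependent set, and the union of these sets over all samples need not be learnable.

Theorem 3 belongs to the line of work begun by Bourgain's appendix to Friedgut (1999). For exact equality, statements of this kind follow from the global hypercontractivity of Keevash, Lifshitz, Long and Minzer (2021), refined by Keller, Lifshitz and Marcus (2023). Our Lemma 2 is a variant of their inequality. The new step is to pass from equality to proximity while losing only a constant factor in the radius.

## 2 Definitions and Properties

Let $\mathcal D$ be a distribution on a set $\mathcal Z$. To avoid questions of measurability we take $\mathcal Z$ finite, and we discard points of probability zero. The letter $C$ denotes a universal constant, which may change between occurrences and does not depend on $|\mathcal Z|$. Norms $\|f\|_1$ and $\|f\|_2$ of functions on $\mathcal Z$ are taken under $\mathcal D$. We write $S,T$ for independent draws from $\mathcal D^m$. Inclusion of samples means inclusion of multisets.

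A *family* $\mathcal G=(G_S)_{S\in\mathcal Z^m}$ assigns to each sample a nonempty set $G_S\subseteq[0,1]^{\mathcal Z}$ that does not depend on the order of $S$. Its members may be loss functions or bounded predictors. For $U=(u_1,\dots,u_{m+n})$, let $\overline G_U$ be the union of the $G_S$ over all $S\subseteq U$ of size $m$. The transductive Rademacher complexity of Foster et al. is

$$
\widehat{\mathfrak R}^\diamond_U(\mathcal G)=\mathbb E_\sigma\Big[\sup_{g\in\overline G_U}\frac1{m+n}\sum_{i=1}^{m+n}\sigma_i g(u_i)\Big].
$$

The $\sigma_i$ are independent, equal to $\frac{m+n}{n}$ with probability $\frac n{m+n}$ and to $-\frac{m+n}{m}$ otherwise. Unless stated otherwise, $n=m$. The complexity then equals $\frac1m\mathbb E\sup_g\sum_{i\le 2m}\varepsilon_i g(u_i)$, with uniform signs $\varepsilon_i$.

**Definition 1 (Dictionary, bagging family).** An *$(\epsilon,\delta)$-dictionary* is a finite set $\mathcal A$ of entries $(B,f,p)$. Here the *bag* $B$ is a multiset of at most $m$ points, $f\colon\mathcal Z\to\mathbb R$ is a *base function*, and $p\ge\max\{1,|B|\}$ is a *length*. We require

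$$
\sum_{(B,f,p)\in\mathcal A}e^{-p}\,\mathbb P[B\subseteq S]\le\delta,
\qquad \|f\|_2\le\epsilon\sqrt{\frac mp},
\qquad \|f\|_\infty\le\epsilon\,\frac mp. \tag{1}
$$

An entry is *active* in $S$ if $B\subseteq S$. The *bagging family* $\mathcal F$ of $\mathcal A$ is

$$
F_S=\operatorname{conv}\big(\{0\}\cup\{f:(B,f,p)\in\mathcal A,\ B\subseteq S\}\big)\cap[0,1]^{\mathcal Z}.
$$

The first condition in (1) is Kraft's inequality for the active entries, on average. The other two are what Bernstein's inequality needs to give a deviation of order $\epsilon$ at confidence $e^{-p}$. For example, train a $[0,1]$-valued base learner on all bags of size $t$ and set $p=t\log(em/t)+\log(1/\delta)$. If $p\le m$, this is a $(\sqrt{p/m},\delta)$-dictionary. In general, larger bags are allowed when their base functions are smaller.

**Definition 2 (Approximation).** A family $\mathcal F$ *$(\epsilon,\delta)$-approximates* $\mathcal G$ if, with probability at least $1-\delta$ over $S$, for every $g\in G_S$ there is $f\in F_S$ with

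$$
\mathbb E_{z\sim\mathcal D}|g(z)-f(z)|\le\epsilon
\quad\text{and}\quad
\mathbb E_{z\sim S}|g(z)-f(z)|\le\epsilon .
$$

We will also use a simpler object, with a single length.

**Definition 3 (Scheme).** A *$p$-scheme* is a finite set $\mathcal L$ of pairs $(B,x)$ with $|B|\le\min\{p,m\}$ and $\sum_{(B,x)\in\mathcal L}\mathbb P[B\subseteq S]\le e^p$. For a sample $V$, we write $\mathcal L(V)=\{x:(B,x)\in\mathcal L,\ B\subseteq V\}$.

The following facts about bags are proved in Appendix A.

**Lemma 1.** *Let $|B|=t\le m$ and $U\sim\mathcal D^{m+n}$.*

1. $\mathbb P[B\subseteq U]\le\big(e(m+n)/m\big)^t\,\mathbb P[B\subseteq S]$.
2. *For $w\colon\mathcal Z\to[1,2]$, we have $\mathbb E\big[1_{B\subseteq U}\prod_i w(u_i)\big]\le2^t(\mathbb Ew)^{m+n}\,\mathbb P[B\subseteq U]$.*
3. *If $W\subseteq\mathcal Z^m$ is order-invariant, $I\subseteq[m]$, and $z_I$ is an ordering of $B$, then $\mathbb P[W\mid B\subseteq S]\ge e^{-3t}\,\mathbb P[W\mid S_I=z_I]^2$.*

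## 3 Complexity bound for bagging families

We begin with the easy direction, which holds for every $n\ge m$.

**Theorem 1.** *Let $\mathcal F$ be the bagging family of an $(\epsilon,\delta)$-dictionary, and let $n\ge m$. With probability at least $1-\delta$ over $U\sim\mathcal D^{m+n}$,*

$$
\widehat{\mathfrak R}^\diamond_U(\mathcal F)\le\big(6+\log(1+n/m)\big)\,\epsilon .
$$

*For $n=m$, the right-hand side is at most $7\epsilon$.*

*Proof.* Put $\Lambda=\log(1+n/m)$ and $\xi_i=m\sigma_i/(m+n)$. Then $|\xi_i|\le1$, $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=m/n$.

For an entry $(B,f,p)$, let $v=pf/(\epsilon m)$ and $w(z)=\mathbb E e^{\xi_1v(z)}$. By (1), $|v|\le1$ and $\|v\|_2^2\le p/m$. Hence $1\le w\le1+(m/n)v^2\le2$ and $(\mathbb Ew)^{m+n}\le e^{2p}$. By parts 1 and 2 of Lemma 1, the variable

$$
Y(U)=\sum_{(B,f,p):\,B\subseteq U}e^{-(5+\Lambda)p}\prod_i w(u_i)
$$

has expectation at most $\delta$. Thus $Y\le1$ with probability at least $1-\delta$.

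Since $x\le e^x$ and $p\ge1$, every entry satisfies

$$
\frac1{m+n}\sum_i\sigma_if(u_i)=\frac\epsilon p\sum_i\xi_iv(u_i)\le(5+\Lambda)\epsilon+\epsilon\exp\Big(\sum_i\xi_iv(u_i)-(5+\Lambda)p\Big).
$$

Bounding the maximum of the exponentials by their sum gives $\widehat{\mathfrak R}^\diamond_U(\mathcal F)\le(5+\Lambda+Y)\epsilon$. ∎

## 4 Structure of families with small complexity

Our main result is the converse.

**Theorem 2.** *Let $0<\delta\le1/e$ and $\epsilon\ge\sqrt{\log(1/\delta)/m}$. Let $\mathcal G$ be a family with $\widehat{\mathfrak R}^\diamond_U(\mathcal G)\le\epsilon$ with probability at least $1-\delta$ over $U\sim\mathcal D^{2m}$. Then there is a $(C\epsilon,\delta)$-dictionary whose bagging family $(C\epsilon,C\delta)$-approximates $\mathcal G$.*

The hypothesis holds for every $\mathcal D$ when $\max_U\widehat{\mathfrak R}^\diamond_U(\mathcal G)\le\epsilon$. This maximum is the quantity in the bound of Foster et al., and the lower limit on $\epsilon$ has the order of their confidence term.

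Approximations compose, so Theorems 1 and 2 give an equivalence. Up to constant factors in $\epsilon$ and $\delta$, a family is approximated by some family of complexity $\epsilon$ if and only if it is approximated by the bagging family of an $(\epsilon,\delta)$-dictionary.

The main tool is the following result, in which $S'$ is obtained from $S$ by redrawing each point independently with probability $1/2$.

**Theorem 3.** *Let $E\subseteq\mathcal Z^m$, let $S\mapsto x_S$ map $E$ into a Hilbert space, and let $r>0$ and $K\ge1$. Suppose that*

$$
\mathbb P\big[S,S'\in E,\ \|x_S-x_{S'}\|\le r\big]\ge e^{-K}.
$$

*Then there are $I\subseteq[m]$ with $|I|\le64K$, points $z_I$, and a value $y$ of the map such that*

$$
\mathbb P\big[S\in E,\ \|x_S-y\|\le5r\ \big|\ S_I=z_I\big]\ge e^{-65K}.
$$

Theorem 3 is proved in Appendix B. We represent $x_S$ both as a Gaussian bump in $L_4$ and as a tensor in Euclidean space. The bump is nonnegative, so its conditional moments detect concentration in a ball. The tensor has an orthogonal expansion, so a sum over all sets $I$ costs no factor depending on $m$. A comparison of the two norms lets us use both facts.

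Theorem 2 is proved in Appendix C. At each scale, the Bernoulli theorem groups the functions of $\overline G_U$ into $e^k$ cells. Two random halves of $U$ then produce hypotheses in a common cell with probability about $e^{-k}$. Applying Theorem 3 greedily replaces the cells by an $O(k)$-scheme that does not depend on $U$. The base functions are the increments between consecutive scales.

## 5 Applications

### 5.1 Compression

**Corollary 1.** *Under the assumptions of Theorem 2, let $\epsilon^2m\le k\le m$. There is a decoder, depending on $\mathcal D$, with the following property. With probability at least $1-C\delta$, every $g\in G_S$ is within $C\epsilon\sqrt{m/k}$ in $L_1(\mathcal D)$ of a function decoded from $Ck$ points of $S$ and $Ck$ bits.*

The proof is at the end of Appendix C. For $\epsilon=\sqrt{d/m}$, accuracy $\eta\ge C\epsilon$ takes $O(d/\eta^2)$ training points, however large $m$ is. This is the rate of Maurey's sampling argument, obtained without assuming any convex structure.

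### 5.2 Shattering coefficients

Let $\mathcal G$ be $\{0,1\}$-valued and $k\ge1$. Suppose, as in the bound of Gat (2001), that $\overline G_U$ has at most $e^k$ restrictions to each $U\in\mathcal Z^{2m}$.

Apply Lemma 5 of Appendix C with $a=1$, taking as cells the classes of functions in $\overline G_U$ that agree on $U$. It gives a $Ck$-scheme $\mathcal L$ such that, with probability at least $1-e^{-k}$, every $g\in G_S$ agrees with a member of $\mathcal L(S)$ outside a set of probability $Ck/m$. A small data-dependent shattering coefficient therefore forces approximate compression to $O(k)$ points.

### 5.3 The size of the ghost sample

Foster et al. observe that the choice of $n$ involves a trade-off. For $n\ge m$, Theorems 1 and 2 show that it is mild. A family of complexity $\epsilon$ at $n=m$ is approximated by one whose complexity is $O(\epsilon\log(1+n/m))$, with high probability, at each $n\ge m$.

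For $n=o(m)$, new families appear.

**Proposition 1.** *For every $m$ there are a distribution and a family of singletons $G_S=\{g_S\}$ with the following properties.*

1. *Replacing one point of $S$ changes $g_S$ by at most $m^{-1/2}$ in supremum norm.*
2. *For all $1\le n\le m$, we have $\mathbb E_{U\sim\mathcal D^{m+n}}\widehat{\mathfrak R}^\diamond_U(\mathcal G)\le3\sqrt{(n/m)\log(2em/n)}$.*
3. *No bagging family of a $(\frac1{50},1)$-dictionary $(\frac1{50},\frac12)$-approximates $\mathcal G$.*

The proof is in Appendix D. By Theorem 2, this stable algorithm is not even close to a family whose complexity at $n=m$ tends to zero.

### 5.4 Dependence on the distribution

The dictionary in Theorem 2 depends on $\mathcal D$. This is harmless in a proof of generalization, and it cannot be avoided.

**Proposition 2.** *For all $m\ge3$ and $b\ge0$, there is a family of singletons with $\max_U\widehat{\mathfrak R}^\diamond_U(\mathcal G)\le3/\sqrt m$ and the following property. Suppose a single decoder, given at most $k$ points and $b$ bits, recovers $g_S$ to within $1/8$ in $L_1(\mathcal D)$ with probability at least $1/2$, for every $\mathcal D$. Then $k\ge m/6-1$.*

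The proof is in Appendix D. For the same family, Corollary 1 achieves this accuracy with a constant number of points and bits once $\mathcal D$ is fixed.

## 6 Conclusion

With a ghost sample as large as the training sample, transductive Rademacher complexity measures how well a family can be represented by weighted bagging, up to universal constants and an $L_1$ error. With a much smaller ghost sample, it can also be small for stable algorithms that have no such representation. Our result is an existence theorem and gives no efficient way to find the dictionary.

## A Proof of Lemma 1

*Part 1.* A uniformly random set of $m$ positions of $U$ contains $t$ given positions with probability $\binom mt/\binom{m+n}t\ge\big(\frac{m}{e(m+n)}\big)^t$. The points at these $m$ positions have law $\mathcal D^m$.

*Part 2.* Bound $w$ by $2$ on $t$ positions carrying $B$, and expand $w=1+(w-1)$ on the others. This gives

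$$
1_{B\subseteq U}\prod_iw(u_i)\le2^t\sum_{J\subseteq[m+n]}1_{B\subseteq U_{J^c}}\prod_{i\in J}(w(u_i)-1).
$$

By independence, the term indexed by $J$ has expectation at most $\mathbb P[B\subseteq U](\mathbb Ew-1)^{|J|}$. Now sum over $J$.

*Part 3.* Let $t_z$ be the multiplicity of $z$ in $B$, and put $\lambda_z=m\mathcal D(z)$. Products below range over the distinct points of $B$. Let $X$ count the injections $\iota\colon I\to[m]$ with $S_{\iota(i)}=z_i$ for all $i\in I$. Then $X\ge1$ exactly when $B\subseteq S$, and

$$
\mathbb EX\ge e^{-t}\prod_z\lambda_z^{t_z},\qquad
\frac{\mathbb EX^2}{\mathbb EX}=\mathbb E[X\mid S_I=z_I]\le\prod_z(t_z+\lambda_z)^{t_z}.
$$

The first bound uses $m!/(m-t)!\ge(m/e)^t$. The second holds because an index with value $z$ is sent either to one of $t_z$ fixed positions or to a free position.

A union bound over positions gives

$$
\mathbb P[X\ge1]\le\prod_{z:\lambda_z<t_z}\frac{\lambda_z^{t_z}}{t_z!}\le\prod_z\Big(\frac{2e\lambda_z}{t_z+\lambda_z}\Big)^{t_z}.
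$$

Hence $\mathbb P[X\ge1]\,\mathbb EX^2\le e^{3t}(\mathbb EX)^2$. By order-invariance, $\mathbb E[X1_W]=\mathbb P[W\mid S_I=z_I]\,\mathbb EX$. The claim now follows from the Cauchy–Schwarz inequality $\mathbb E[X1_W]^2\le\mathbb EX^2\cdot\mathbb P[W,X\ge1]$. ∎

## B Proof of Theorem 3

Let $\mathsf E_i$ average over the $i$th point and put $\mathsf L_i=\mathrm{Id}-\mathsf E_i$. Write $\mathsf E_I$ and $\mathsf L_I$ for the products over $i\in I$. Put $\mathsf N_\theta^I=\prod_{i\in I}(\mathsf E_i+\theta\mathsf L_i)$ and $\mathsf N_\theta=\mathsf N_\theta^{[m]}$. The components $f^{=J}=\mathsf L_J\mathsf E_{J^c}f$ are orthogonal and sum to $f$, and

$$
\mathsf N_\theta^{I^c}\mathsf L_If=\sum_{J\supseteq I}\theta^{|J\setminus I|}f^{=J}. \tag{2}
$$

### B.1 A fourth-moment inequality

**Lemma 2.** *For $\theta\ge0$ and any Hilbert-valued function $f$ on $\mathcal Z^m$,*

$$
\mathbb E\|\mathsf N_\theta f\|^4\le\sum_{I\subseteq[m]}(3\theta^4)^{|I|}\,\mathbb E_{z_I}\Big(\mathbb E_{z_{I^c}}\|\mathsf N^{I^c}_{2\theta}\mathsf L_If\|^2\Big)^2 .
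$$

*Proof.* For $m=1$, write $f=a+b$ with $a$ constant and $\mathbb Eb=0$. Expand the fourth power and use $4\theta^3\|a\|\|b\|^3\le2\theta^2\|a\|^2\|b\|^2+2\theta^4\|b\|^4$. This gives

$$
\mathbb E\|a+\theta b\|^4\le\|a\|^4+8\theta^2\|a\|^2\,\mathbb E\|b\|^2+3\theta^4\,\mathbb E\|b\|^4\le\big(\mathbb E\|a+2\theta b\|^2\big)^2+3\theta^4\,\mathbb E\|b\|^4 .
$$

For general $m$, apply this in the last coordinate. To the first resulting term, apply the induction hypothesis for $\mathsf N_{2\theta}^{\{m\}}f$, viewed as a function of $m-1$ points with values in the $L_2$ space of the last point. This yields the sets $I\not\ni m$. To the second term, apply it for $\mathsf L_mf$ with $z_m$ fixed. This yields the sets $I\ni m$. ∎

### B.2 Gaussian bumps and tensors

Fix a finite set of points in $\mathbb R^d$ and let $\kappa(x,x')=e^{-\|x-x'\|^2}$. This kernel is positive semidefinite, so there are unit vectors $\phi_x$ with $\langle\phi_x,\phi_{x'}\rangle=\kappa(x,x')$.

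Let $\gamma_x(y)=e^{-4\|y-x\|^2}$, and let $\mu$ be the multiple of Lebesgue measure for which $\int\gamma_x^4\,d\mu=1$. Four points with mean $\bar x$ satisfy

$$
\sum_i\|y-x_i\|^2=4\|y-\bar x\|^2+\tfrac14\sum_{i<j}\|x_i-x_j\|^2 .
$$

Therefore

$$
\int\gamma_{x_1}\gamma_{x_2}\gamma_{x_3}\gamma_{x_4}\,d\mu=\prod_{i<j}\kappa(x_i,x_j). \tag{3}
$$

The next inequality is closely related to the sharp Young inequality of Beckner (1975). We give a direct proof.

**Lemma 3.** *For all real coefficients $c_x$, we have $\big\|\sum_xc_x\gamma_x\big\|_{L_4(\mu)}\le\big\|\sum_xc_x\phi_x^{\otimes3}\big\|$.*

*Proof.* Let $V=\sum_xc_x\phi_x^{\otimes3}$. Writing the six inner products in (3) in coordinates,

$$
\Big\|\sum_xc_x\gamma_x\Big\|_{L_4(\mu)}^4=\sum_{b,c,d,e}\Big(\sum_aV_{abc}V_{ade}\Big)\Big(\sum_fV_{bdf}V_{cef}\Big).
$$

By Cauchy–Schwarz, each bracket has Euclidean norm at most $\|V\|^2$ as an array indexed by $(b,c,d,e)$. The sum is thus at most $\|V\|^4$. ∎

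### B.3 Proof of the theorem

The map has finitely many values, so we may assume that they lie in $\mathbb R^d$. Rescale so that $r^2=K$. For $S\in E$ put $\Gamma(S)=\gamma_{x_S}$ and $\Phi(S)=\phi_{x_S}^{\otimes3}$, and let both vanish outside $E$. Define

$$
\eta=\max_{J,z_J}\ e^{-|J|}\,\big\|\mathbb E[\Gamma^2\mid S_J=z_J]\big\|_{L_2(\mu)}^2,
\qquad
Q=\mathbb E\int(\mathsf N_{1/4}\Gamma)^4\,d\mu .
$$

We will show that $e^{-32K}\le Q\le\sqrt\eta$.

*Lower bound.* Let $s(\theta)=\mathbb E\langle\Phi,\mathsf N_\theta\Phi\rangle=\sum_J\theta^{|J|}\mathbb E\|\Phi^{=J}\|^2$. Since $\langle\phi_x^{\otimes3},\phi_{x'}^{\otimes3}\rangle=\kappa(x,x')^3$, the hypothesis gives $s(1/2)\ge e^{-4K}$. Since $\mathbb E\|\Phi\|^2\le1$, Cauchy–Schwarz gives $s(1/4)\ge s(1/2)^2$. By (3) and Hölder's inequality,

$$
e^{-8K}\le s(1/4)=\mathbb E\int\Gamma^3\,\mathsf N_{1/4}\Gamma\,d\mu\le Q^{1/4}.
$$

*Upper bound.* Apply Lemma 2 at each point of $\mathbb R^d$ and integrate:

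$$
Q\le\sum_I\Big(\frac3{256}\Big)^{|I|}\mathbb E_{z_I}A_I^2,
\qquad
A_I=\Big\|\mathbb E_{z_{I^c}}\big(\mathsf N_{1/2}^{I^c}\mathsf L_I\Gamma\big)^2\Big\|_{L_2(\mu)}.
$$

We bound $A_I$ in two ways. First, expand $\mathsf L_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\mathsf E_{I\setminus J}$. By Jensen's inequality,

$$
\mathbb E_{z_{I^c}}\big(\mathsf N^{I^c}_{1/2}\mathsf E_{I\setminus J}\Gamma\big)^2\le\mathbb E[\Gamma^2\mid S_J=z_J].
$$

The triangle inequality in $L_4(\mu;L_2)$ then gives $A_I^{1/2}\le\sum_{J\subseteq I}(\eta e^{|J|})^{1/4}$. As $(1+e^{1/4})^2<6$, we obtain

$$
A_I\le6^{|I|}\sqrt\eta . \tag{4}
$$

Second, at each sample, $\mathsf N^{I^c}_{1/2}\mathsf L_I\Gamma$ and $\mathsf N^{I^c}_{1/2}\mathsf L_I\Phi$ are combinations of the $\gamma_x$ and of the $\phi_x^{\otimes3}$ with the same coefficients. Minkowski's inequality and Lemma 3 give

$$
A_I\le\mathbb E_{z_{I^c}}\big\|\mathsf N^{I^c}_{1/2}\mathsf L_I\Gamma\big\|_{L_4(\mu)}^2\le\mathbb E_{z_{I^c}}\big\|\mathsf N^{I^c}_{1/2}\mathsf L_I\Phi\big\|^2 . \tag{5}
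$$

Use (4) for one factor of $A_I^2$ and (5) for the other. By (2),

$$
Q\le\sqrt\eta\sum_J\Big(\frac{18}{256}+\frac14\Big)^{|J|}\mathbb E\|\Phi^{=J}\|^2\le\sqrt\eta .
$$

*Conclusion.* We have shown that $\eta\ge e^{-64K}$. Let $(I,z_I)$ attain the maximum defining $\eta$. Let $S,\tilde S$ be independent samples, each conditioned to equal $z_I$ on $I$. By (3),

$$
\mathbb E\big[1_E(S)1_E(\tilde S)\,\kappa(x_S,x_{\tilde S})^4\big]=e^{|I|}\eta\ge e^{|I|-64K}.
$$

The left-hand side is at most $1$, so $|I|\le64K$. Moreover, some value $y=x_{\tilde S}$ satisfies $\mathbb E[1_E(S)\kappa(x_S,y)^4]\ge e^{-64K}$. Samples with $\|x_S-y\|^2>25K$ contribute at most $e^{-100K}$. The remaining samples of $E$ therefore have conditional probability at least $e^{-64K}-e^{-100K}\ge e^{-65K}$. ∎

## C Proof of Theorem 2

Every choice made for a sample in this appendix depends only on its underlying multiset.

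### C.1 Greedy covering

**Lemma 4.** *Let $K\ge1$, and let $(P_S)$ be order-invariant subsets of a Hilbert space with $|P_S|\le e^K$. There is a $323K$-scheme $\mathcal L$, with values in $\bigcup_SP_S$, with the following property. Let $E$ be the set of samples $S$ for which some point of $P_S$ is at distance more than $5\sqrt K$ from every point of $\mathcal L(S)$. Then, for an order-invariant choice $x_S$ of such points,*

$$
\mathbb P\big[S,S'\in E,\ \|x_S-x_{S'}\|^2\le K\big]\le e^{-K}. \tag{6}
$$

*Proof.* Call such points uncovered, and start with $\mathcal L$ empty. If (6) fails, Theorem 3 and part 3 of Lemma 1 give a pair $(B,y)$ with $|B|\le64K$ and

$$
\mathbb P\big[S\in E,\ \|x_S-y\|\le5\sqrt K,\ B\subseteq S\big]\ge e^{-322K}\,\mathbb P[B\subseteq S]>0.
$$

Add this pair to $\mathcal L$, update $E$ and $x_S$, and repeat. Each step covers a new pair $(S,x)$, so the process ends. The expected number of uncovered points starts at no more than $e^K$, and each step lowers it by at least $e^{-322K}\mathbb P[B\subseteq S]$. Hence $\sum\mathbb P[B\subseteq S]\le e^{323K}$. ∎

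### C.2 From cells to schemes

For $k\ge1$, a *$k$-cell system* assigns to each multiset $U$ of size $2m$ at most $e^k$ disjoint subsets of $\mathbb R^{\mathcal Z}$, called its cells. A function is *persistent at $S$* if it lies in a cell of $(S,T)$ with probability at least $1/4$ over $T$.

Generate $U$ as $m$ independent pairs of points. Form $S$ by picking one point of each pair uniformly at random, and form $S'$ with independent picks. Then $(S,S')$ has the law used in Theorem 3.

Suppose that $x_S$ is persistent at $S$ for each $S\in E$. For a cell $c$, let $q_c=\mathbb P[S\in E,\ x_S\in c\mid U]$. Then $\mathbb E\sum_cq_c\ge\mathbb P[E]/4$, and Cauchy–Schwarz gives

$$
\mathbb P\big[S,S'\in E,\ x_S\text{ and }x_{S'}\text{ share a cell of }U\big]=\mathbb E\sum_cq_c^2\ge\frac{e^{-k}\,\mathbb P[E]^2}{16}. \tag{7}
$$

Let $\psi(t)=1-e^{-t^2}$, so that $\frac12\min\{1,t^2\}\le\psi(t)\le\min\{1,t^2\}$. For $a>0$ and a sample $V$, define

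$$
d_a(f,g)^2=m\,\mathbb E_{z\sim\mathcal D}\,\psi\Big(\frac{f(z)-g(z)}a\Big),
\qquad
d_{a,V}(f,g)^2=\sum_{z\in V}\psi\Big(\frac{f(z)-g(z)}a\Big).
$$

In the notation of Section B.2, $\psi(s-t)=\frac12\|\phi_s-\phi_t\|^2$. Thus $d_a$ and $d_{a,V}$ are distances between images in a Hilbert space. For fixed $f,g$ and $V\sim\mathcal D^\nu$, the inequality $e^{-x}\le1-x/2$ on $[0,1]$ gives

$$
\mathbb P\big[d_{a,V}(f,g)^2\le9k\big]\le\exp\Big(9k-\frac{\nu}{2m}\,d_a(f,g)^2\Big). \tag{8}
$$

**Lemma 5.** *Consider a $k$-cell system in which every cell of $U$ has $d_{a,U}$-diameter at most $3\sqrt k$. There is a $Ck$-scheme $\mathcal L$, whose values belong to cells, with the following property. With probability at least $1-e^{-k}$, every $g$ persistent at $S$ satisfies $d_a(g,\pi)^2\le Ck$ for some $\pi\in\mathcal L(S)$.*

*Proof.* Suppose that $M=\lceil e^{3k}\rceil$ functions are persistent at $S$ and have pairwise $d_a^2>36k$. The expected number of them lying in cells of $(S,T)$ is at least $M/4$. That number is at most the number of cells plus the number of pairs sharing a cell. By (8) with $V=T$, its expectation is at most $e^k+M^2e^{-9k}<M/4$, a contradiction. We can therefore choose a maximal set $P_S$ of persistent functions with pairwise $d_a^2>36k$, and $|P_S|\le e^{3k}$.

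Apply Lemma 4 to these sets with the distance $d_a$ and $K=144k$. By maximality, the conclusion holds for every $S\notin E$. It remains to bound $\mathbb P[E]$.

Split the event in (7) according to whether $d_a(x_S,x_{S'})^2\le144k$. By (6), the part where this holds has probability at most $e^{-144k}$. Since $d_a^2\le m$, the other part is empty unless $m>144k$.

In that case, let $V$ consist of the points of $U$ picked by neither $S$ nor $S'$. Its size is binomial with parameters $m$ and $1/2$, so it is below $m/4$ with probability at most $e^{-m/8}\le e^{-18k}$. Given the picks and $(S,S')$, the points of $V$ are independent draws from $\mathcal D$. Sharing a cell forces $d_{a,V}(x_S,x_{S'})^2\le9k$. By (8), the second part has probability at most $e^{-18k}+e^{-9k}$.

Thus (7) gives $\mathbb P[E]^2\le48e^{-8k}\le e^{-2k}$. ∎

**Lemma 6.** *Let $k\ge1$ and let $(P_S)$ be order-invariant sets of functions. Suppose that $\mathbb P_T\big[|\overline P_{(S,T)}|\le e^k\big]\ge1/2$ whenever $P_S\ne\emptyset$. Then there is a $Ck$-scheme $\mathcal M$, with values in $\bigcup_SP_S$, such that $P_S\subseteq\mathcal M(S)$ with probability at least $1-e^{-k}$.*

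*Proof.* Take the singletons of $\overline P_U$ as cells when there are at most $e^k$ of them, and take no cells otherwise. Every member of $P_S$ is then persistent at $S$, and $|P_S|\le e^k$.

Put $K=9k$. Embed the finite set $\bigcup_SP_S$ in Euclidean space with all distances greater than $5\sqrt K$, and apply Lemma 4. Then $P_S\subseteq\mathcal M(S)$ for $S\notin E$. Inequalities (6) and (7) give $\mathbb P[E]^2\le16e^{-8k}\le e^{-2k}$. ∎

### C.3 Construction of the dictionary

We use Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem (equation (1) of their paper).

**Bernoulli theorem.** *Let $X\subseteq\mathbb R^N$ satisfy $\mathbb E\sup_{x\in X}\sum_i\varepsilon_ix_i\le b$, with $b>0$. Then $X\subseteq X_1+X_2$, where $\sum_i|x_i|\le Cb$ for all $x\in X_1$, and $X_2$ has partitions $\mathcal P_0,\mathcal P_1,\dots$ with $|\mathcal P_s|\le2^{2^s}$ and*

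$$
\sum_{s\ge0}2^{s/2}\operatorname{diam}\mathcal P_s(x)\le Cb\qquad\text{for all }x\in X_2 .
$$

*Here $\mathcal P_s(x)$ is the part containing $x$, and the diameter is Euclidean.*

If $\epsilon\ge1$, the empty dictionary suffices, so assume $\epsilon<1$. Put $k_j=2^j\epsilon^2m$, and let $\ell$ be the least index with $k_\ell\ge m$. Since $k_0\ge\log(1/\delta)\ge1$,

$$
\sum_{j\ge1}e^{-k_j}\le\delta,\qquad\sum_{j\ge1}(2j+1)e^{-k_j}\le C\delta . \tag{9}
$$

**Step 1: cells on a double sample.** Call $U$ *good* if $\widehat{\mathfrak R}^\diamond_U(\mathcal G)\le\epsilon$. For good $U$, apply the Bernoulli theorem with $b=\epsilon m$ to the restrictions of $\overline G_U$ to $U$. Fix a decomposition $g|_U=x^1+x^2$ for each $g\in\overline G_U$.

For $1\le j\le\ell$, the *$j$th label* of $g$ is the part of $\mathcal P_{\lfloor\log_2k_j\rfloor}$ containing $x^2$. There are at most $e^{k_j}$ labels. Let $\Delta_j$ be the diameter of this part, and set

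$$
\varphi(a)=\sum_i\min\{1,(x^1_i/a)^2\},\qquad
b_j=\inf\{a>0:\varphi(a)\le k_j\},\qquad
\alpha_j^U(g)=\max\{b_j,\Delta_j/\sqrt{k_j}\}.
$$

The function $\varphi$ is continuous and nonincreasing, and

$$
\sum_jk_jb_j=\int_0^\infty\sum_jk_j1_{\varphi(a)>k_j}\,da\le2\int_0^\infty\varphi(a)\,da=4\sum_i|x_i^1| .
$$

Also $\sum_j\sqrt{k_j}\,\Delta_j\le C\epsilon m$. Hence

$$
\sum_{j=1}^\ell k_j\,\alpha_j^U(g)\le C\epsilon m . \tag{10}
$$

For each $j$ and $a>0$, define a $k_j$-cell system. If $U$ is good, group the functions with $\alpha_j^U(g)\le a$ by their $j$th label. Otherwise $U$ has no cells.

Two functions in one cell are joined by three steps: remove $x^1$, move within the part, and add the $X_1$ component of the other function. Each step has $d_{a,U}$-length at most $\sqrt{k_j}$. Lemma 5 therefore applies.

Apply it for each $a$ in $A_j=\{2^{-i}/\epsilon:0\le i\le2j\}$. Let $\mathcal L_j$ be the union of the resulting schemes and the pair $(\emptyset,0)$. This is a $Ck_j$-scheme with values in $[0,1]^{\mathcal Z}$.

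**Step 2: typical samples.** By part 1 of Lemma 1, $\mathbb E|\mathcal L_j(U)|\le e^{Ck_j}$. Call $U$ *sparse* if $|\mathcal L_j(U)|\le e^{C_0k_j}$ for all $j$. For a large enough constant $C_0$, Markov's inequality and (9) show that $U$ is sparse with probability at least $1-\delta$.

Let $\Omega$ be the set of samples $S$ such that:

- $(S,T)$ is good with probability at least $1/2$ over $T$;
- $(S,T)$ is sparse with probability at least $1/2$ over $T$;
- the conclusion of Lemma 5 holds at $S$ for all $1\le j\le\ell$ and $a\in A_j$.

By Markov's inequality and (9), $\mathbb P[\Omega]\ge1-C\delta$.

Fix $S\in\Omega$ and $g\in G_S$. With $U=(S,T)$, put $\bar\alpha_j=4\,\mathbb E_T[\alpha_j^U(g)1_{U\text{ good}}]$. By Markov's inequality, with probability at least $1/4$ the sample $U$ is good and $\alpha_j^U(g)\le\bar\alpha_j$. So $g$ is persistent at $S$ in the system $(j,a)$ whenever $a\ge\bar\alpha_j$.

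Let $a_0=1/\epsilon$. For $j\ge1$, let $a_j$ be the smallest element of $A_j$ that is at least $\max_{j\le i\le\ell}\bar\alpha_i$, or $1/\epsilon$ if there is none. The sequence $(a_j)$ is nonincreasing, and $a_j\le4^{-j}/\epsilon+2\sum_{i\ge j}\bar\alpha_i$ for $j\ge1$. By (10),

$$
\sum_{j=0}^\ell k_ja_j\le C\epsilon m . \tag{11}
$$

If $a_j=1/\epsilon$, set $\pi_j=0$, which gives $d_{a_j}(g,\pi_j)^2\le\epsilon^2m\le k_j$. Otherwise take $\pi_j$ from Lemma 5. Thus $\pi_j\in\mathcal L_j(S)$ for $j\ge1$, and

$$
d_{a_j}(g,\pi_j)^2\le Ck_j\qquad(0\le j\le\ell). \tag{12}
$$

**Step 3: a truncated chain.** Let $[x]_t$ denote $x$ clipped to $[-t,t]$. Define, pointwise,

$$
f_0=0,\qquad f_j=f_{j-1}+[\pi_j-f_{j-1}]_{2a_{j-1}},\qquad h_j=\frac{f_j-f_{j-1}}{2a_{j-1}} .
$$

Each $f_j$ lies between $f_{j-1}$ and $\pi_j$, so it takes values in $[0,1]$.

Let $W_j=\{z:|g(z)-\pi_j(z)|>a_j\}$. Then $W_0$ is empty, and $\mathcal D(W_j)\le Ck_j/m$ by (12). Outside $W_1\cup\dots\cup W_j$, no clipping occurs up to step $j$, because $|\pi_i-\pi_{i-1}|\le a_i+a_{i-1}\le2a_{i-1}$. At such points $f_j=\pi_j$ and

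$$
|h_j|\le\frac{|g-\pi_j|}{2a_j}+\frac{|g-\pi_{j-1}|}{2a_{j-1}} .
$$

The excluded set has probability at most $Ck_j/m$, and $|h_j|\le1$ everywhere. With (12), this gives

$$
\|h_j\|_\infty\le1,\qquad\|h_j\|_2^2\le Ck_j/m . \tag{13}
$$

If $z$ lies in no $W_j$, then $|g(z)-f_\ell(z)|\le a_\ell$. If $W_j$ is the first set containing $z$, then $|g(z)-f_{j-1}(z)|\le a_{j-1}$, so $|g(z)-f_\ell(z)|\le3\sum_{i=j-1}^\ell a_i$. Using $k_\ell\ge m$ and (11),

$$
\|g-f_\ell\|_1\le a_\ell+\frac Cm\sum_{j=1}^\ell k_j\sum_{i=j-1}^\ell a_i\le\frac Cm\sum_{i=0}^\ell k_ia_i\le C\epsilon . \tag{14}
$$

**Step 4: the base functions.** For $S\in\Omega$, let $P^j_S$ be the set of functions $h_j$ obtained as $g$ ranges over $G_S$. For $S\notin\Omega$, let $P_S^j$ be empty.

The function $h_j$ is determined by $(a_i,\pi_i)_{i\le j}$. For sparse $U$, it follows that

$$
|\overline{P^j}_U|\le\prod_{i=1}^j(2i+1)e^{C_0k_i}\le e^{Ck_j}.
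$$

Lemma 6 gives a $C_1k_j$-scheme $\mathcal M_j$, whose values satisfy (13), such that $P_S^j\subseteq\mathcal M_j(S)$ with probability at least $1-e^{-k_j}$. Here $C_1$ is universal. For a constant $C_2$ chosen below, define

$$
\mathcal A=\Big\{\Big(B,\ \frac{C_2\epsilon m}{k_j}\,h,\ (C_1+1)k_j\Big):1\le j\le\ell,\ (B,h)\in\mathcal M_j\Big\}.
$$

By (9) and (13), this is a $(C\epsilon,\delta)$-dictionary. Let $\mathcal F$ be its bagging family. We have

$$
f_\ell=\sum_{j=1}^\ell w_j\,\frac{C_2\epsilon m}{k_j}\,h_j,\qquad w_j=\frac{2a_{j-1}k_j}{C_2\epsilon m},
$$

and (11) gives $\sum_jw_j\le1$ when $C_2$ is large enough. So, with probability at least $1-C\delta$, every $g\in G_S$ has $f_\ell\in F_S$ and satisfies (14).

**Step 5: the error on the sample.** Let $\mathcal R$ be the family $R_S=\{|g-f|:g\in G_S,\ f\in F_S\}$. By the contraction principle and Theorem 1, with probability at least $1-2\delta$,

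$$
\widehat{\mathfrak R}^\diamond_U(\mathcal R)\le\widehat{\mathfrak R}^\diamond_U(\mathcal G)+\widehat{\mathfrak R}^\diamond_U(\mathcal F)\le C\epsilon .
$$

Write $S=(z_i)$, $T=(z_i')$ and $U=(S,T)$. Apply Chebyshev's inequality on $T$, and use that $\overline R_U$ is unchanged by swapping $z_i$ and $z_i'$. This gives

$$
\mathbb P\Big[\sup_{\rho\in R_S}\big(\mathbb E_{z\sim S}\rho-\mathbb E_{z\sim\mathcal D}\rho\big)>t+\tfrac1{\sqrt m}\Big]
\le2\,\mathbb P\Big[\sup_{\rho\in\overline R_U}\frac1m\sum_{i=1}^m\varepsilon_i\big(\rho(z_i)-\rho(z_i')\big)>t\Big].
$$

Given $U$, the last supremum has mean at most $2\widehat{\mathfrak R}^\diamond_U(\mathcal R)$. By McDiarmid's inequality, it exceeds its mean by $\sqrt{2\log(1/\delta)/m}\le\sqrt2\,\epsilon$ with probability at most $\delta$. For $t=C\epsilon$, the right-hand side is therefore at most $6\delta$.

Together with (14), this shows that $\mathbb E_{z\sim S}|g-f_\ell|\le C\epsilon$ for all $g\in G_S$, with probability at least $1-C\delta$. Theorem 2 follows. ∎

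### C.4 Proof of Corollary 1

We may assume $\epsilon<1$. Let $S\in\Omega$, and let $j$ be the largest index with $k_j\le k$. By (11), (13) and (14),

$$
\|g-f_j\|_1\le C\epsilon+C\sum_{i>j}a_{i-1}\sqrt{k_i/m}\le C\epsilon+\frac C{\sqrt{mk}}\sum_{i>j}a_{i-1}k_i\le C\epsilon\sqrt{m/k}.
$$

The function $f_j$ is determined by $(a_i,\pi_i)_{1\le i\le j}$. Each $a_i$ takes one of $2i+1$ values. Each $\pi_i$ is specified by a bag $B\subseteq S$ of size at most $Ck_i$ and an index in $\mathcal L_i(B)$. Since $S$ is contained in a sparse sample, $|\mathcal L_i(B)|\le e^{C_0k_i}$. Summing over $i\le j$ gives $Ck$ points and $Ck$ bits. ∎

## D Proofs of Propositions 1 and 2

### D.1 Proof of Proposition 1

Let $\mathcal D$ be uniform on $[M]\times\{\pm1\}^M$, with $M$ large in terms of $m$. For $z=(s,\omega)$ put $\chi_l(z)=\omega_l$. These functions are orthonormal. If $S$ has first coordinates $s_1,\dots,s_m$, define

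$$
X_S=\frac1{\sqrt m}\sum_i\chi_{s_i},\qquad g_S=\frac{1+\sin X_S}2 .
$$

Part 1 is immediate.

*Part 2.* Symmetrize with signs $\varepsilon_i$ and apply the contraction principle. Describe $S\subseteq U$ by the set $J$ of omitted positions. Dropping a centered term that does not depend on $J$, we get

$$
\widehat{\mathfrak R}^\diamond_U(\mathcal G)\le\frac1{\sqrt m}\,\mathbb E_{\sigma,\varepsilon}\max_{|J|=n}\sum_{l\in J}\sum_{i=1}^{m+n}\frac{\varepsilon_i\sigma_i\chi_{s_l}(u_i)}{m+n}.
$$

Condition on the first coordinates of $U$, and suppose that they are distinct. The $\chi_{s_l}(u_i)$ are then independent signs. Given $\sigma$ and $\varepsilon$, each double sum is subgaussian with variance proxy $n\sum_i\sigma_i^2/(m+n)^2$, whose mean is $1+n/m\le2$. There are at most $(2em/n)^n$ sets $J$, so the expected complexity is at most $2\sqrt{(n/m)\log(2em/n)}$. Samples with a repeated first coordinate contribute at most $4m^2/M$.

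*Part 3.* Let $\epsilon=1/50$ and fix an $(\epsilon,1)$-dictionary. When the $s_i$ are distinct, $\|X_S\|_2=1$ and

$$
\langle g_S,X_S\rangle=\tfrac12\sqrt m\,\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\ge\tfrac15 .
$$

An entry with $p\ge m$ has $\langle f,X_S\rangle\le\epsilon$. For an active entry with $p<m$, the points of $B$ contribute at most $\sqrt{p/m}\,\|f\|_2\le\epsilon$ to $\langle f,X_S\rangle$.

Call $l$ heavy for this entry if $|\langle f,\chi_l\rangle|>\epsilon/\sqrt m$. By Bessel's inequality there are at most $m^2$ heavy indices. If no point of $S\setminus B$ has a heavy first coordinate, these points also contribute at most $\epsilon$. By (1), the probability that this condition fails for some active entry is at most

$$
\sum_{(B,f,p):\,p<m}\mathbb P[B\subseteq S]\,\frac{m^3}M\le\frac{e^mm^3}M .
$$

For large $M$, with probability greater than $1/2$, the $s_i$ are distinct and every $f\in F_S$ has $\langle f,X_S\rangle\le2\epsilon$. On this event,

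$$
\|g_S-f\|_1\ge\|g_S-f\|_2^2\ge\big(\tfrac15-2\epsilon\big)^2>\epsilon . \qquad ∎
$$

### D.2 Proof of Proposition 2

Let $\mathcal Z=\mathbb F_q^2$ for a large prime $q$, and put $t=\lfloor m/3\rfloor$. For each polynomial $P$ of degree less than $t$, let $\mathcal D_P$ be uniform on its graph. Choose the functions $g_P\in\{0,1\}^{\mathcal Z}$ independently and uniformly. Set $g_S=g_P$ if $S$ consists of $m$ distinct points of the graph of $P$, and set $g_S=0$ if there is no such $P$.

Two graphs share fewer than $t$ points. If three polynomials each had $m$ distinct points in $U$, then $|U|\ge3m-3(t-1)>2m$. Hence $|\overline G_U|\le3$, and Massart's lemma gives the bound on the complexity.

Say that $f$ *serves* $P$ if it is within $1/8$ of $g_P$ in $L_1(\mathcal D_P)$. Its rounding to $\{0,1\}$ is then within $1/4$. For a fixed Boolean function, this happens with probability at most $e^{-q/8}$, independently for different $P$. The probability that some function serves $8q$ polynomials is therefore at most $2^{q^2}q^{8tq}e^{-q^2}$, which is less than $1$ for large $q$. Fix the $g_P$ so that no function does.

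For large $q$, a sample from $\mathcal D_P$ has distinct points with probability greater than $1/2$. The decoder must thus have an output serving each $P$. It has at most $(q^2+1)^k2^{b+1}$ outputs, so

$$
8q\,(q^2+1)^k\,2^{b+1}\ge q^t .
$$

For $q$ large in terms of $m$ and $b$, this forces $2k+1\ge t$, and hence $k\ge m/6-1$. ∎
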